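# Efficient Estimation of Sensitivity Indices: a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Da Veiga and Gamboa built an estimator of $\mathbb E\big(\psi(\mathbb E(\varphi(Y)|X))\big)$ and showed that it is asymptotically normal, with normalized quadratic risk converging to the efficient variance. We give a short, self-contained proof of both statements, for the same estimator and under the same rate conditions. The quadratic part of the estimator is handled by one operator identity and Parseval's formula. The remainder is handled by Taylor's formula for the scalar function $\psi$. The argument also gives a finite-sample bound on the distance between the estimator and an i.i.d. average.

**AMS Subject Classification:** 62G20, 62G05, 62G07

## 1. Introduction

When the inputs of a computer code are uncertain, one wants to know which of them drive the output. Global sensitivity analysis models the inputs as random variables. Its most common summary is the Sobol index (Sobol' 1993), the share of the output variance explained by one input. Since runs of the code are costly, these indices should be estimated as accurately as a single sample allows.

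Da Veiga and Gamboa (2013), cited below as DG, did this for a class of functionals of conditional moments. Following Laurent (1996), they correct a preliminary estimate by a linear term and a quadratic term. Their main theorem (Theorem 3.4) gives the limit law and the limit risk of the result. Its proof runs through eleven lemmas and the third derivative of the functional. Da Veiga, Loubes and Solís (2011) use the same scheme for conditional covariance matrices. We know of no other proof.

Short arguments exist for other estimators. The one-step estimator of the Sobol index (Doksum and Samarov 1995; Dette and Han 2026, Theorem 2.4) has no quadratic term, but its analysis requires a preliminary rate $o(n^{-1/4})$. DG allow any rate $n^{-\lambda}$ with $\lambda>1/6$, and in this range the quadratic term cannot be dropped in general. Kernel estimators are studied by Da Veiga et al. (2023) under Hölder conditions.

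Here we prove the main theorem of DG directly. Three observations replace most of the original computation.

1. The quadratic term is the U-statistic whose kernel represents the operator $A-RAR$. Here $A$ is the operator of the quadratic form and $R$ is the projection on the discarded basis functions. This replaces the coordinatewise variance bounds and the computation of nine limiting covariances.
2. The operator $A$ annihilates the preliminary estimate $\hat f$, so $Af=A(f-\hat f)$ is small. No limit theorem for the quadratic term is needed, nor any continuity of $A$ with respect to $\hat f$.
3. Once $y$ is integrated out, the remainder is a Taylor remainder of $\psi$ plus one explicit product. The functional is never differentiated.

The tools are classical. The decomposition of a U-statistic is due to Hoeffding (1948). Robins et al. (2016, Section 5.2) bound the variance of a U-statistic through the operator norm and the $L^2$ norm of its kernel. Our operator identity is a weighted relative of the "twicing" identity in their Section 4. A cubic bias of the same type as ours appears in their Corollary 3.1, for a different estimator; see also Robins et al. (2009). Comparing a quadratic estimator with its linear part in mean square follows Giné and Nickl (2008). The estimator, the bias formula for its quadratic part and the cancellation behind the second observation all come from DG. Our contribution is the shorter route, which uses none of these papers' results without proof.

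Section 2 recalls the Sobol indices. Section 3 defines the estimator and states the results. It also makes explicit a convention on denominators, which matters only when the density vanishes on part of its domain. Section 4 returns to the Sobol indices, and Section 5 discusses the hypotheses. The proofs are in the appendix.

## 2. Global sensitivity analysis

Let $Y=\Phi(\tau_1,\dots,\tau_\nu)$ be a square integrable output, and let $X$ be one of the inputs. The Sobol index of $X$ is
$$
\Sigma=\frac{\operatorname{Var}(\mathbb E(Y|X))}{\operatorname{Var}(Y)}=\frac{\mathbb E\big(\mathbb E(Y|X)^2\big)-\mathbb E(Y)^2}{\operatorname{Var}(Y)} .
$$
Every term but $\mathbb E(\mathbb E(Y|X)^2)$ can be estimated by empirical moments. That term is the case $\psi(\xi)=\xi^2$, $\varphi(y)=y$ of
$$
T(f)=\mathbb E\Big(\psi\big(\mathbb E(\varphi(Y)|X)\big)\Big),
$$
where $f$ is the joint density of $(X,Y)$.

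## 3. Model and method

We observe i.i.d. pairs $W_j=(X_j,Y_j)$, $1\le j\le n$, with a bounded density $f$ on $[a,b]\times[c,d]$. Norms $\|\cdot\|_q$ and the scalar product $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure on this rectangle. We write
$$
Pu=\mathbb E\,u(W_1),\qquad P_Nu=\frac1N\sum_{j\le N}u(W_j),\qquad U_Nh=\frac1{N(N-1)}\sum_{\substack{j,k\le N\\ j\ne k}}h(W_j,W_k).
$$

Let $(p_i)_{i\in D}$ be an orthonormal basis of $L^2$. DG take a tensor basis, which we do not need. For a finite set $M\subset D$, let $S_M$ be the orthogonal projection on the span of $(p_i)_{i\in M}$. Given positive numbers $(c_i)$, we assume that $f$ belongs to the ellipsoid
$$
\mathcal E=\Big\{u\in L^2:\ \sum_{i\in D}\langle u,p_i\rangle^2/c_i^2\le1\Big\}.
$$
The function $\varphi$ is measurable with values in $[\chi_1,\chi_2]$, and $\psi\in C^3([\chi_1,\chi_2])$. Put $\chi=\chi_2-\chi_1$.

A preliminary estimator $\hat f$ is computed from the last $n_1$ observations, and $n_2=n-n_1$. Set
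$$
f_X(x)=\int f(x,y)\,dy,\qquad m(x)=\frac1{f_X(x)}\int\varphi(y)f(x,y)\,dy,
$$
and define $\hat f_X$ and $\hat m$ from $\hat f$ in the same way. The estimator of DG is built from the two functions
$$
H(\hat f,x,y)=\psi(\hat m(x))+\big(\varphi(y)-\hat m(x)\big)\dot\psi(\hat m(x)),
$$
$$
K(\hat f,x,y,z)=\frac{\ddot\psi(\hat m(x))}{2\hat f_X(x)}\big(\hat m(x)-\varphi(y)\big)\big(\hat m(x)-\varphi(z)\big).
$$
The first is averaged over the sample. The second is the weight of a quadratic functional, which we treat first.

### 3.1. Linearization of quadratic functionals

Let $\eta(x,y,z)$ be symmetric in $(y,z)$, with
$$
L^2:=\sup_x\iint\eta(x,y,z)^2\,dy\,dz<\infty .
$$
Define
$$
(Au)(x,y)=\int\eta(x,y,z)\,u(x,z)\,dz .
$$
The operator $A$ is self-adjoint on $L^2$, and $\|Au\|_2\le L\|u\|_2$ by the Cauchy–Schwarz inequality. DG estimate
$$
\theta=\iiint\eta(x,y,z)f(x,y)f(x,z)\,dx\,dy\,dz=\langle Af,f\rangle
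$$
by $\hat\theta_N(\eta)=U_Nh$, where
$$
h(w,w')=2\sum_{i\in M}p_i(w)\,(Ap_i)(w')-\sum_{i,i'\in M}p_i(w)\,p_{i'}(w')\,\langle Ap_i,p_{i'}\rangle . \tag{1}
$$
This is their formula (7), with the integrals written in terms of $A$.

**Theorem 3.1.** *Assume $f\le\beta$ and let $t=\|f-S_Mf\|_2$. For every $N\ge2$,*
$$
\mathbb E\Big(\hat\theta_N(\eta)-\theta-2(P_N-P)Af\Big)^2\le L^2\Big(t^4+\frac{4\beta t^2}{N}+\frac{8\beta^2|M|}{N(N-1)}\Big).
$$

### 3.2. Main theorem

The estimator of $T(f)$ is
$$
\widehat T_n=P_{n_2}H(\hat f,\cdot)+\hat\theta_{n_2}\big(K(\hat f,\cdot)\big),\qquad\text{with }M=M_n .
$$
The assumptions of DG are as follows. Here $u_n\approx v_n$ means that $u_n/v_n$ stays between two positive constants, and $\operatorname{supp}f=\{f\neq0\}$.

- **A1.** The sets $M_n$ satisfy $\big(\sup_{i\notin M_n}c_i^2\big)^2\approx|M_n|/n^2$, and $S_{M_n}u\to u$ for every $u\in L^2$.
- **A2.** On $\operatorname{supp}f\subset[a,b]\times[c,d]$, we have $0<\alpha\le f\le\beta$.
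- **A3.** We have $n_1\approx n/\log n$, and $0<\alpha-\epsilon\le\hat f\le\beta+\epsilon$ on $\operatorname{supp}f$. For some $\lambda>1/6$, all $2\le q<\infty$ and all integers $l\ge1$,
$$\mathbb E\|\hat f-f\|_q^l\le C(q,l)\,n_1^{-l\lambda},$$
with constants independent of $f\in\mathcal E$.

**Domain of integration.** The estimator divides by $\hat f_X$ and evaluates $\psi$ at $\hat m$. When $f$ is positive on the whole rectangle, A3 makes both operations safe. For other supports one must say where the integrals are taken.

To cover all cases at once, we integrate over a fixed measurable set $\Omega$ with $\operatorname{supp}f\subset\Omega\subset[a,b]\times[c,d]$. Let $\ell(x)$ be the length of its section $\Omega_x$. Thus $\hat f$ is set to zero outside $\Omega$, and $K(\hat f,x,y,z)$ is set to zero unless $y,z\in\Omega_x$. The set $\Omega$ must be such that, for a constant $\kappa>0$,
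$$
\hat f_X(x)\ge\kappa\,\ell(x)\quad\text{and}\quad\hat m(x)\in[\chi_1,\chi_2]\qquad\text{whenever }\ell(x)>0. \tag{2}
$$

- For $\Omega=\operatorname{supp}f$, of any shape, (2) follows from A3 with $\kappa=\alpha-\epsilon$. In particular, if $f$ is positive on the rectangle, nothing is truncated and nothing is added to A1–A3.
- If $\Omega$ is the rectangle and the support is smaller, (2) says that $\psi(\hat m)$ is defined and that $\hat f_X$ stays away from zero. DG use this tacitly when they treat $K$ and the integrand of the remainder as bounded. It cannot be omitted (Remark 2).

**Theorem 3.2** (DG, Theorem 3.4). *In this setting, assume A1, A2, A3 and $|M_n|/n\to0$. Then*
$$
\sqrt n\,\big(\widehat T_n-T(f)\big)\xrightarrow{\ \mathcal L\ }\mathcal N\big(0,C(f)\big), \tag{3}
$$
$$
\lim_{n\to\infty}n\,\mathbb E\big(\widehat T_n-T(f)\big)^2=C(f), \tag{4}
$$
*where*
$$
C(f)=\mathbb E\Big(\operatorname{Var}(\varphi(Y)|X)\,\dot\psi(m(X))^2\Big)+\operatorname{Var}\big(\psi(m(X))\big).
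$$

Both limits come from a single finite-sample inequality. With $t_n=\|f-S_{M_n}f\|_2$ and $n_2\ge2$, we show that
$$
n_2\,\mathbb E\big(\widehat T_n-P_{n_2}H(f,\cdot)\big)^2\le\gamma\Big[n_2t_n^4+t_n^2+\frac{|M_n|}{n_2}+\mathbb E\|\hat f-f\|_2^2+n_2\,\mathbb E\|\hat f-f\|_3^6\Big], \tag{5}
$$
where $\gamma$ depends only on $\beta$, $\kappa$, $\chi$, $\|\ddot\psi\|_\infty$ and $\|\dddot\psi\|_\infty$.

**Remark 1.** In the arXiv version of DG, the argument of $\dot\psi$ in $C(f)$ is printed as $\mathbb E(Y|X)$. This is a misprint for $m(X)=\mathbb E(\varphi(Y)|X)$, since their proof defines $C(f)$ as $\operatorname{Var}H(f,X,Y)$.

**Remark 2.** Suppose that $f$ vanishes on part of the rectangle and that one integrates over the whole rectangle without requiring (2). Then (3) and (4) can fail under A1–A3. Appendix A.4 gives an example, which plays no role in the proof of the theorem.

## 4. Application to Sobol indices

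Take $\psi(\xi)=\xi^2$ and $\varphi(y)=y$, so that $H(f,x,y)=2y\,m(x)-m(x)^2$. Let $\bar Y$ and $\overline{Y^2}$ be the empirical moments of the first $n_2$ outputs, and set
$$
\widehat\Sigma_n=\frac{\widehat T_n-\bar Y^2}{\overline{Y^2}-\bar Y^2}.
$$
Inequality (5) replaces $\widehat T_n$ by an i.i.d. average, so its joint limit law with these moments is immediate.

**Corollary 4.1.** *Under the assumptions of Theorem 3.2, $\sqrt n(\widehat\Sigma_n-\Sigma)$ converges in law to a centred normal variable with variance*
$$
\frac{\operatorname{Var}\Big((1-\Sigma)(Y-\mathbb EY)^2-(Y-m(X))^2\Big)}{\operatorname{Var}(Y)^2}.
$$

This recovers the known efficient variance (Da Veiga et al. 2023, Proposition 4.4; Dette and Han 2026, Section 2.4).

## 5. Discussion and conclusions

Inequality (5) shows what each hypothesis is for. Of A1, only the upper bound on $\sup_{i\notin M_n}c_i^2$ is used. Of the moment bounds in A3, only $(q,l)=(2,2)$ and $(3,6)$ are used. Neither the tensor form of the basis nor the dimension of $X$ enters the argument. Since $\gamma$ depends only on the listed constants, (4) holds uniformly over densities that satisfy the assumptions with the same constants.

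The optimality of $C(f)$ is a lower bound on all estimators. DG treat it in a separate statement, their Theorem 3.5, which we neither use nor reprove.

## Appendix A. Proofs

### A.1. Proof of Theorem 3.1

Let $R=I-S_M$, so that $\|Rf\|_2=t$. The sum over $i'$ in (1) produces $S_MAp_i$, and $2I-S_M=I+R$. Hence
$$
h(w,w')=\sum_{i\in M}p_i(w)\,\big[(I+R)Ap_i\big](w').
$$
This has two consequences. First, by Parseval's formula in $w$,
$$
\iint h^2\,dw\,dw'=\sum_{i\in M}\|(I+R)Ap_i\|_2^2\le4L^2|M|. \tag{6}
$$
Second, $u\mapsto\int h(w,\cdot)u(w)\,dw$ is the operator
$$
(I+R)A(I-R)=(A-RAR)+(RA-AR).
$$
The first bracket is symmetric and the second is antisymmetric. So the symmetrized function $\bar h(w,w')=\frac12\big(h(w,w')+h(w',w)\big)$ is the kernel of
$$
B=A-RAR .
$$
It also satisfies the bound (6), and $U_N\bar h=U_Nh$.

In particular $\mathbb E\,\bar h(W_1,w)=Bf(w)$ for almost every $w$. The function
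$$
h_0(w,w')=\bar h(w,w')-Bf(w)-Bf(w')+\langle Bf,f\rangle
$$
therefore has mean zero in each argument. By its definition, $U_Nh=\langle Bf,f\rangle+2(P_N-P)Bf+U_Nh_0$, that is,
$$
\hat\theta_N(\eta)-\theta-2(P_N-P)Af=-\langle ARf,Rf\rangle-2(P_N-P)RARf+U_Nh_0 . \tag{7}
$$

The variables $h_0(W_j,W_k)$, $j<k$, are orthogonal to one another and to all square integrable functions of a single observation. So the three terms on the right of (7) are orthogonal, and
$$
\mathbb E\,h_0(W_1,W_2)^2\le\mathbb E\,\bar h(W_1,W_2)^2\le4\beta^2L^2|M| .
$$
Since $|\langle ARf,Rf\rangle|\le Lt^2$ and $\|RARf\|_2\le Lt$, the second moments of the three terms are at most
$$
L^2t^4,\qquad\frac{4\beta L^2t^2}{N},\qquad\frac{2}{N(N-1)}\cdot4\beta^2L^2|M| .
$$
Adding them proves the theorem. ∎

### A.2. Proof of Theorem 3.2

Write $N=n_2$, $H=H(f,\cdot)$ and $\hat H=H(\hat f,\cdot)$. The symbol $\lesssim$ hides a constant with the same dependence as $\gamma$. Until the conclusion we condition on the last $n_1$ observations, so $\hat f$ is fixed.

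Let $A$ and $\theta$ be associated with $\eta=K(\hat f,\cdot)$. Since $\mathbb E(H(X,Y)|X)=\psi(m(X))$, we have $PH=T(f)$. Therefore
$$
\widehat T_n-P_NH=\underbrace{\hat\theta_N(\eta)-\theta-2(P_N-P)Af}_{E_1}+\underbrace{(P_N-P)(\hat H-H+2Af)}_{E_2}-\underbrace{\big(T(f)-P\hat H-\theta\big)}_{E_3}.
$$

**A common bound for the preliminary errors.** Where $f_X(x)>0$, put
$$
\delta=m-\hat m,\qquad\rho=\frac1{\hat f_X}\int|\hat f-f|\,dy .
$$
Since $\hat f_X\,\delta=\int(m-\varphi)(\hat f-f)\,dy$, we have
$$
|\delta|\le\chi\rho,\qquad|1-f_X/\hat f_X|\le\rho. \tag{8}
$$
Hölder's inequality on $\Omega_x$ and (2) give $\rho^q\le\kappa^{-q}\ell^{-1}\int|\hat f-f|^q\,dy$. As $f_X\le\beta\ell$,
$$
\int\rho^qf_X\,dx\le\beta\kappa^{-q}\,\|\hat f-f\|_q^q\qquad(q=2,3). \tag{9}
$$

**The term $E_1$.** By (2), $|\eta|\le\chi^2\|\ddot\psi\|_\infty/(2\kappa\ell(x))$ on $\Omega_x\times\Omega_x$, and $\eta$ vanishes elsewhere. Hence $L\le\chi^2\|\ddot\psi\|_\infty/(2\kappa)$, and Theorem 3.1 gives
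$$
N\,\mathbb E(E_1^2\,|\,\hat f)\lesssim Nt_n^4+t_n^2+|M_n|/N .
$$

**The term $E_2$.** The derivative of $\xi\mapsto\psi(\xi)+(\varphi(y)-\xi)\dot\psi(\xi)$ is $(\varphi(y)-\xi)\ddot\psi(\xi)$. So $|\hat H-H|\lesssim|\delta|\lesssim\rho$.

By the definition of $\hat m$, we have $\int(\hat m(x)-\varphi(z))\hat f(x,z)\,dz=0$. Hence $A\hat f=0$ and $\|Af\|_2\le L\|f-\hat f\|_2$. With (9) and $f\le\beta$, this yields
$$
N\,\mathbb E(E_2^2\,|\,\hat f)\le P\big[(\hat H-H+2Af)^2\big]\lesssim\|\hat f-f\|_2^2 .
$$

**The term $E_3$.** Since $\int(\varphi-\hat m)f\,dy=\delta f_X$,
$$
P\hat H=\int\big[\psi(\hat m)+\dot\psi(\hat m)\delta\big]f_X\,dx,\qquad\theta=\frac12\int\ddot\psi(\hat m)\,\delta^2\,\frac{f_X^2}{\hat f_X}\,dx .
$$
Subtracting these from $T(f)=\int\psi(m)f_X\,dx$ gives
$$
E_3=\int\Big[\psi(m)-\psi(\hat m)-\dot\psi(\hat m)\delta-\tfrac12\ddot\psi(\hat m)\delta^2\Big]f_X\,dx+\frac12\int\ddot\psi(\hat m)\,\delta^2\Big(1-\frac{f_X}{\hat f_X}\Big)f_X\,dx .
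$$
By Taylor's formula, the square bracket is at most $\|\dddot\psi\|_\infty|\delta|^3/6$ in absolute value. By (8) and (9),
$$
|E_3|\lesssim\int\rho^3f_X\,dx\lesssim\|\hat f-f\|_3^3 .
$$

**Conclusion.** Combining the three bounds and averaging over $\hat f$ proves (5).

The right side of (5) tends to zero. Indeed, $f\in\mathcal E$ gives $t_n^2\le\sup_{i\notin M_n}c_i^2$, so $nt_n^4=O(|M_n|/n)\to0$ by A1. By A3, $\mathbb E\|\hat f-f\|_2^2\to0$ and
$$
n\,\mathbb E\|\hat f-f\|_3^6=O\big(n^{1-6\lambda}(\log n)^{6\lambda}\big)\to0 .
$$
Thus $\sqrt N\big(\widehat T_n-T(f)\big)-\sqrt N(P_N-P)H$ tends to zero in mean square.

The function $H$ is bounded, and conditioning on $X$ shows that $\operatorname{Var}H(X,Y)=C(f)$. So $\sqrt N(P_N-P)H$ has second moment $C(f)$, and it converges in law to $\mathcal N(0,C(f))$ by the central limit theorem. Since $N/n\to1$, Slutsky's lemma gives (3) and the triangle inequality in mean square gives (4). ∎

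### A.3. Proof of Corollary 4.1

By A.2, the vector $(\widehat T_n,\bar Y,\overline{Y^2})$ differs by $o_P(n^{-1/2})$ from the empirical mean of $\big(2Ym(X)-m(X)^2,\,Y,\,Y^2\big)$. Apply the delta method to $(T,\mu,s)\mapsto(T-\mu^2)/(s-\mu^2)$. Its gradient at the true value is $\big(1,-2(1-\Sigma)\mathbb EY,-\Sigma\big)/\operatorname{Var}(Y)$. Up to an additive constant, the corresponding linear combination is
$$
\big[(1-\Sigma)(Y-\mathbb EY)^2-(Y-m(X))^2\big]/\operatorname{Var}(Y).\qquad∎
$$

### A.4. Proof of Remark 2

Work on the unit square with $\psi(\xi)=\xi^2$ and $\varphi(y)=y$. Let $J(x)=\mathbf 1_{[0,1/2]}(x)$ and $f=2J$, so that A2 holds.

The functions $2J$ and $1$ make an angle $\pi/4$ in $L^2[0,1]$. Their span therefore has an orthonormal basis $e_1,e_2$ in which their coordinates $(u_1,u_2)$ and $(v_1,v_2)$ are all positive. Complete this basis by orthonormalizing $x,x^2,\dots$. Take products with the normalized Legendre polynomials $q_0(y),q_1(y),\dots$. Enumerate the products so that $p_1=e_1$, $p_2=e_2$, and $e_kq_l$ precedes $e_{k+1}q_l$.

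Set $c_i^2=u_i/v_i$ for $i\le2$ and $c_i=1/i$ for $i\ge3$. Then A1 holds with $M_n=\{1,\dots,\lceil n^{2/5}\rceil\}$. Since $u_1v_1+u_2v_2=1$, the equality case of the Cauchy–Schwarz inequality shows that $f$ is the only element of $\mathcal E$ with integral one. So $\hat f=f+\varepsilon_n(1-J)$ satisfies A3 whenever $0<\varepsilon_n\le1/n$.

Now integrate over the whole square. We have $\hat m=1/2$, and almost surely $\widehat T_n=V_n-G_n/\varepsilon_n$, where $V_n$ and $G_n$ do not depend on $\varepsilon_n$. Here $G_n$ is the U-statistic with kernel
$$
\big(y-\tfrac12\big)\big(y'-\tfrac12\big)\int_{1/2}^1\Pi(x,s)\,\Pi(x',s)\,ds,\qquad\Pi(x,s)=\sum_{k\le r}e_k(x)e_k(s),
$$
and $r$ is the number of functions $e_kq_1$ retained in $M_n$.

For large $n$ we have $r\ge3$. The span of $e_1,\dots,e_r$ then contains $x$ but not $xJ(x)$, so the projection on it does not commute with multiplication by $J$. Hence $\Pi$ does not vanish identically on $[0,\frac12]\times(\frac12,1]$.

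On $(\operatorname{supp}f)^{n_2}$, the statistic $G_n$ is a polynomial in the observations. It is not the zero polynomial, as one sees by taking all observations equal. So $G_n\ne0$ almost surely. Choosing $\varepsilon_n$ small enough gives $\mathbb P(|\widehat T_n|>n)\ge1/2$, and both (3) and (4) fail. ∎
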